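\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\Sq}{S^{q}_{\bu,m,N}}
\newcommand{\law}{\overset{\mathcal L}{\longrightarrow}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\begin{document}
\title{Sensitivity analysis for functional outputs with an optimal number of coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
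Let $Y=f(X_1,\ldots,X_p)$ take its values in a separable Hilbert space, and suppose that each run of $f$ is observed through $m$ of its coefficients in an orthonormal basis. Gamboa, Janon, Klein and Lagnoux estimate the generalized Sobol index from the first $m$ coefficients of $N$ Pick and Freeze pairs. When the second and fourth moments of the $l$-th coefficient are $O(l^{-1-\delta})$ and $O(l^{-\delta'})$, with $\delta,\delta'>1$, their central limit theorem asks for $N^{1/(2\delta)}\ll m\ll\sqrt N$. We draw half of the coefficients at random. This gives the central limit theorem for all $\delta>0$, with the variance of the fully observed case, under the conditions $m\to\infty$ if $\delta'>2$, $m\gg(\log N)^2$ if $\delta'=2$, and $m\gg N^{(2-\delta')/(2\delta)}$ if $1<\delta'<2$. These conditions are necessary, even for procedures that choose inputs and coefficients adaptively. We assume $\E\|Y\|^4<\infty$, and show that this cannot be omitted, here or in the earlier theorem. For $\delta'>2$, one coefficient per run already gives asymptotic normality. We also find the minimax risk, up to constants and for all $N$ and $m$, over convex classes of coefficient distributions.
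\end{abstract}

\noindent\textbf{Keywords:} sensitivity analysis, Sobol indices, functional output, quadratic functionals, randomized truncation, minimax risk.\\
\textbf{Mathematics Subject Classification.} 62G05, 62G20, 65C05

\tableofcontents

\section{Introduction}

The output of a computer model is often a curve or a field, and one wants to know which of the uncertain inputs are responsible for its variability. For a real output, the usual measure is the Sobol index \cite{sobol}, and its Pick and Freeze estimator is well understood \cite{janon,pickfreeze}. Following Lamboni, Monod and Makowski \cite{lamboni}, Gamboa, Janon, Klein and Lagnoux \cite{gjkl} extended the index to outputs in a separable Hilbert space, as a ratio of traces of covariance operators. To estimate it, they fix an orthonormal basis $(\varphi_l)$ and keep the first $m=m(N)$ coefficients of each of $2N$ outputs. Their main theorem \cite[Theorem 6.1]{gjkl} asserts asymptotic normality at rate $\sqrt N$ when
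\begin{equation}\label{eq:old}
\E\ps{Y,\varphi_l}^2=O(l^{-1-\delta}),\qquad \E\ps{Y,\varphi_l}^4=O(l^{-\delta'}),\qquad N^{1/(2\delta)}\ll m\ll\sqrt N,
\end{equation}
for some $\delta>1$ and $\delta'>1$. Here $x\ll y$ means $x/y\to0$. Later work has treated time-dependent outputs \cite{alex}, outputs in metric spaces \cite{metric}, fast computation in a finite basis \cite{sao}, finite element outputs \cite{cpu} and rank estimators for vector outputs \cite{cgp}. To our knowledge, the number of coefficients that the central limit theorem really requires has not been determined.

We have two goals. The first is to replace the last condition in \eqref{eq:old} by a necessary and sufficient one. Assume that $\E\|Y\|^4<\infty$ and that $m\to\infty$. For all $\delta>0$ and $\delta'>1$, the condition is
\begin{equation}\label{eq:new}
m\gg
\begin{cases}
1&\text{if }\delta'>2,\\
(\log N)^2&\text{if }\delta'=2,\\
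N^{(2-\delta')/(2\delta)}&\text{if }1<\delta'<2.
\end{cases}
\end{equation}
In every case this threshold is smaller than $N^{1/(2\delta)}$ by a power of $N$. Under \eqref{eq:new}, an explicit estimator that reads at most $m$ coefficients per run has the same Gaussian limit as the Pick and Freeze estimator that reads them all. If \eqref{eq:new} fails, no procedure with the same budget has a limit law at rate $\sqrt N$ for all these models. This is a special case of Theorem \ref{thm:clt}, which covers general decay sequences and also constant $m$. The second goal is to go beyond moment conditions. Theorem \ref{thm:minimax} gives one formula, valid up to constants for all $N$ and $m$, for the minimax risk under convex constraints on the distributions of the coefficients. In both results, the saving is in the number of coefficients that are computed, measured or stored. The number of runs is the same as in \cite{gjkl}.

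Several of our tools are known. We remove the truncation bias by unequal probability sampling \cite{hh}, as in the debiasing methods of McLeish \cite{mcleish}, Rhee and Glynn \cite{rg} and Vihola \cite{vihola}. The three regimes in \eqref{eq:new} have the same form as the multilevel Monte Carlo upper bounds of Giles \cite{giles}, a method that Mycek and De Lozzo \cite{mycek} applied to Sobol indices for a hierarchy of simulators. Heinrich \cite{heinrich} studies the related problem of computing the mean of an array from a few entries under mixed norm constraints. The description of minimax risks on convex classes by a modulus goes back to Donoho and Liu \cite{dl}, and a derivation by convex duality is given in \cite{pw}. What is new here is the exact condition for the central limit theorem, its necessity for all procedures, and the modulus that governs the joint budget of runs and coefficients.

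In Section \ref{sec:motiv}, two examples show the limits of truncation. Section \ref{sec:def} defines the admissible procedures and the modulus. The estimator is constructed and bounded in Section \ref{sec:est}. Section \ref{sec:clt} contains the central limit theorem and its converse, and Section \ref{sec:convex} deals with convex classes.

\section{Motivation}\label{sec:motiv}

We first recall the setting of \cite{gjkl}. The input $X=(X_1,\ldots,X_p)$ has independent components and takes its values in a measurable space $E$. We fix $\bu\subset\{1,\ldots,p\}$ and write $X=(X_\bu,X_{\sim\bu})$. The real Hilbert space $\Hb$ has an orthonormal basis $(\varphi_l)_{l\ge1}$, and we put $\|y\|_k^2=\sum_{l\le k}\ps{y,\varphi_l}^2$. The subscript $>k$ refers in the same way to the remaining coordinates.

A \emph{model} is a measurable map $f:E\to\Hb$ such that $Y=f(X)$ is square integrable and $V:=\E\|Y-\E Y\|^2>0$. Its generalized Sobol index is
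\[
S=S^\bu(f)=\frac{\E\|\E(Y|X_\bu)-\E Y\|^2}{V}.
\]
Let $Y^\bu=f(X_\bu,X'_{\sim\bu})$, where $X'$ is an independent copy of $X$, and set
\[
M=\frac{Y+Y^\bu}2,\qquad \Delta=\frac{Y-Y^\bu}2,\qquad A=\E\|M-\E Y\|^2,\qquad D=\E\|\Delta\|^2 .
\]
Then $V=A+D$ and $S=(A-D)/(A+D)$. We shall use the centered variable
\[
\psi=\frac{(1-S)\|M-\E Y\|^2-(1+S)\|\Delta\|^2}{V}
\]
and its variance $\sigma^2(f)=\E\psi^2$, which is finite if $\E\|Y\|^4<\infty$.

Take $N$ independent copies $(M_i,\Delta_i)$ of $(M,\Delta)$. We write $P_N$ for the empirical mean and $\overline M=P_NM$. The estimator of \cite{gjkl} is
\[
S_{\bu,m,N}=\frac{P_N\|M-\overline M\|_m^2-P_N\|\Delta\|_m^2}{P_N\|M-\overline M\|_m^2+P_N\|\Delta\|_m^2}.
\]
If all coefficients are read ($m=\infty$), its denominator $V_N$ tends to $V$ and
\begin{equation}\label{eq:full}
V_N\,(S_{\bu,\infty,N}-S)=V\,P_N\psi-(1-S)\|\overline M-\E Y\|^2=V\,P_N\psi+O_\P(1/N).
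\end{equation}
Thus $\sigma^2(f)$ is the asymptotic variance under full observation. In finite dimension it is the efficient variance of \cite[Proposition 5.3]{gjkl}.

\begin{ex}\label{ex:bias}
Let $X_1,X_2$ be independent uniform signs, let $\bu=\{1\}$ and $\delta>0$, and take
\[
Y=X_2\varphi_1+X_1\sum_{l\ge2}l^{-(1+\delta)/2}\varphi_l .
\]
Here $S=1-1/V$. Since $Y$ is bounded, we have, uniformly in $m$,
\[
S_{\bu,m,N}=1-\Big(\sum_{l\le m}l^{-1-\delta}\Big)^{-1}+O_\P(N^{-1/2}).
\]
The bias is of order $m^{-\delta}$, so the condition $m\gg N^{1/(2\delta)}$ cannot be weakened for this estimator. Yet $\delta'=2+2\delta>2$, and we shall see that one coefficient per run gives a central limit theorem for all models with such decay.
\end{ex}

\begin{ex}\label{ex:counter}
Let $\delta>1$. Let $J$ be an integer variable with $\P(J=j)=4^{-\delta j}$ for $j\ge1$, the remaining mass being at $0$. Let $\epsilon$ and $X_2$ be uniform signs, with $J,\epsilon,X_2$ independent. Put $X_1=(J,\epsilon)$, $\bu=\{1\}$ and
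\[
Y=X_2\varphi_1+\epsilon\,\one_{J\ge1}\,2^{J(\delta-1)/2}\sum_{2^J\le l<2^{J+1}}\varphi_l .
\]
For $2^j\le l<2^{j+1}$, the second and fourth moments of $\ps{Y,\varphi_l}$ are $2^{-j(1+\delta)}$ and $2^{-2j}$. The moment conditions in \eqref{eq:old} therefore hold for every $\delta'\le2$.

The probability that some output in the sample has a nonzero coefficient beyond $m$ is $O(Nm^{-2\delta})$. So, if $m\gg N^{1/(2\delta)}$, then $S_{\bu,m,N}=S_{\bu,\infty,N}$ with probability tending to one. On the other hand, $S<1$, the variable $V\psi-(1-S)2^{\delta J}$ is bounded, and $\E4^{\delta J}=\infty$. Hence $\E\psi^2=\infty$. Normalized sums $\sqrt NP_N\psi$ of i.i.d.\ real variables can converge in law only if $\E\psi^2<\infty$ \cite[Section 10.1]{lt}. By \eqref{eq:full}, $\sqrt N(S_{\bu,m,N}-S)$ has no limit in law.
\end{ex}

The second example shows that Theorem 6.1 of \cite{gjkl}, as stated in the arXiv version, needs a further assumption when $\delta'\le2$. The gap is in the proof of Proposition 6.1 there, where $(\sum_l\sqrt{x_l})^2$ is bounded by $\sum_lx_l$. The assumption $\E\|Y\|^4<\infty$ repairs the statement, by \eqref{eq:full} and because truncation changes the numerator and the denominator by $O(m^{-\delta})$ in $L^1$. It holds automatically when $\delta'>2$. The first example shows that a smaller $m$ calls for another estimator.

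\section{Observing an output through few coefficients}\label{sec:def}

\subsection{Definition of the procedures}

From now on $N$ is even; for odd $N$ one may discard a pair. We always write $B=Nm$.

\begin{defi}
A \emph{query} is a pair $(x,l)$ with $x\in E$ and $l\ge1$, and its answer is $\ps{f(x),\varphi_l}$. An \emph{$(N,m)$-procedure} makes at most $2Nm$ queries, involving at most $2N$ distinct inputs $x$, and returns a real number. Each query, and the returned number, is a measurable function of the previous answers and of an auxiliary random variable.
\end{defi}

The estimator $S_{\bu,m,N}$ is such a procedure. A general procedure need not use the Pick and Freeze design, and it may share its queries unequally among the runs.

In all lower bounds and converse statements, we assume that the laws of $X_\bu$ and $X_{\sim\bu}$ are atomless. We can then fix measurable maps $t_0,t_1,\ldots:E\to[0,1)$ and $\epsilon_0,\epsilon_1:E\to\{-1,1\}$ whose values at $X$ are independent and uniform, such that $\epsilon_0$ depends only on $x_{\sim\bu}$ and all the others depend only on $x_\bu$. The upper bounds need no assumption on the laws of the inputs.

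\subsection{The modulus and its variational formulation}

Let $\xi_l=\ps{Y-\E Y,\varphi_l}^2$ and $\tau_k=\sum_{l>k}\E\xi_l$. A \emph{profile} is a sequence $\mu=(\mu_l)_{l\ge1}$ of probability measures on $[0,\infty)$ such that $V(\mu):=\sum_l\int x\,d\mu_l$ is positive and finite. The profile $\mu(f)$ of a model is the sequence of the laws of the $\xi_l$.

\begin{defi}
The \emph{modulus} of a profile is $\Lambda_B(\mu)=\sum_lK_B(\mu_l)$, where
\[
K_B(\mu_l)=\sup\Big\{\int x\,\theta(x)\,d\mu_l(x)\ :\ 0\le\theta\le1,\ \int\theta^2d\mu_l\le\frac1B\Big\}.
\]
\end{defi}

This is a dual form of Peetre's $K$-functional between $L^1$ and $L^2$. Clearly
\begin{equation}\label{eq:K}
K_B(\mu_l)\le\min\Big(\int x\,d\mu_l,\ \Big(\frac1B\int x^2d\mu_l\Big)^{1/2}\Big),
\end{equation}
and $K_B(\mu_l)=\int x\,d\mu_l$ when $\mu_l(x>0)\le1/B$.

For $x,s\ge0$, let $h(x,s)=\max_{0\le\theta\le1}(\theta x-s\theta^2)$. This function is convex, continuous and nondecreasing in $x$. It equals $x^2/(4s)$ if $x<2s$ and $x-s$ otherwise. Consequently
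\begin{equation}\label{eq:h}
x\one_{x>2s}\le2h(x,s),\qquad x^2\one_{x\le2s}\le4s\,h(x,s),\qquad h(x,s)\le\min\Big(x,\frac{x^2}{4s}\Big),
\end{equation}
the last fraction being read as $+\infty$ when $s=0$. For a nonnegative sequence $s=(s_l)$, we set
\[
G_B(\mu,s)=\sum_l\Big(\int h(x,s_l)\,d\mu_l(x)+\frac{s_l}B\Big).
\]

\begin{lem}\label{lem:dual}
The supremum defining $K_B(\mu_l)$ is attained, and
\[
\Lambda_B(\mu)=\min_sG_B(\mu,s).
\]
\end{lem}

\begin{proof}
Since $x\theta\le h(x,s_l)+s_l\theta^2$, every admissible $\theta$ and every $s_l\ge0$ satisfy
\[
\int x\theta\,d\mu_l\le\int h(x,s_l)\,d\mu_l+s_l/B .
\]
It is enough to find a case of equality for each $l$. If $\mu_l(x>0)\le1/B$, take $\theta=\one_{x>0}$ and $s_l=0$. Otherwise take $\theta(x)=\min(1,x/(2s_l))$, which is the maximizer in the definition of $h$. As $s_l$ goes from $0$ to $\infty$, the integral $\int\theta^2d\mu_l$ decreases continuously from $\mu_l(x>0)$ to $0$. We choose $s_l$ so that it equals $1/B$.
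\end{proof}

\section{Estimation of $S^\bu(f)$}\label{sec:est}

\subsection{The randomized Pick and Freeze estimator}

Let $q=(q_l)_{l\ge1}$ be a probability on the positive integers. Put $n=N/2$, $k=\lfloor m/2\rfloor$ and $r=m-k$. We split the $N$ pairs into $n$ groups $\{2j-1,2j\}$, of four runs each. Independently of the runs, we draw i.i.d.\ indices $L_{j,t}$ with law $q$, for $j\le n$ and $t\le r$. In each run of group $j$, we read the coefficients $1,\ldots,k$ and $L_{j,1},\ldots,L_{j,r}$.

For an array $g=(g_{j,l})$, write
\[
\Pi(g)=\frac1{nr}\sum_{j=1}^n\sum_{t=1}^r\frac{g_{j,L_{j,t}}}{q_{L_{j,t}}}.
\]
We apply this to the arrays
\[
\alpha_{j,l}=\frac{\ps{M_{2j-1}-M_{2j},\varphi_l}^2}{2}\one_{l>k},\qquad
\beta_{j,l}=\frac{\ps{\Delta_{2j-1},\varphi_l}^2+\ps{\Delta_{2j},\varphi_l}^2}{2}\one_{l>k},
\]
and we define
\begin{equation}\label{eq:est}
\widehat A=P_N\|M-\overline M\|_k^2+\Pi(\alpha),\qquad
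\widehat D=P_N\|\Delta\|_k^2+\Pi(\beta),\qquad
\Sq=\frac{\widehat A-\widehat D}{\widehat A+\widehat D},
\end{equation}
with $0/0=0$. This is an $(N,m)$-procedure. It is not adaptive, it reads at most $m$ coefficients of each output, and $|\Sq|\le1$. Like $S$, it is unchanged when a constant vector is added to $f$. In the proofs about this estimator we therefore assume that $\E Y=0$.

\subsection{Non-asymptotic properties}

The error caused by the unread coefficients is controlled by
\[
R_B(f,q)=\inf_{\lambda\ge0}G_B(\mu(f),\lambda q).
\]
By Lemma \ref{lem:dual}, the minimum of $R_B(f,q)$ over $q$ is $\Lambda_B(\mu(f))$.

\begin{lem}\label{lem:sampling}
Let $g$ be a nonnegative random array, independent of the $L_{j,t}$, such that $\E h(g_{j,l},s)\le\E h(\xi_l,s)$ for all $j$, $l$ and $s\ge0$. Then
\[
\E\Big|\Pi(g)-\frac1n\sum_{j=1}^n\sum_lg_{j,l}\Big|\le6R_B(f,q).
\]
\end{lem}

\begin{proof}
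Fix $\lambda\ge0$ and let $H=\sum_l\E h(\xi_l,\lambda q_l)$. Write $g=g'+g''$, where $g'_{j,l}=g_{j,l}\one_{g_{j,l}>2\lambda q_l}$. By \eqref{eq:h}, each of the nonnegative variables $\Pi(g')$ and $n^{-1}\sum_{j,l}g'_{j,l}$ has expectation at most $2H$.

Since $g''_{j,l}=0$ when $q_l=0$, the conditional mean of $\Pi(g'')$ given $g$ is $n^{-1}\sum_{j,l}g''_{j,l}$. The $nr$ terms of $\Pi(g'')$ are conditionally independent. Using \eqref{eq:h} and $nr\ge B/4$, we get
\[
\E\Big(\Pi(g'')-\frac1n\sum_{j,l}g''_{j,l}\Big)^2
\le\frac1{n^2r}\sum_j\sum_{l:\,q_l>0}\frac{\E (g''_{j,l})^2}{q_l}
\le\frac{4\lambda H}{nr}\le\frac{16\lambda H}B .
\]
The expectation in the statement is thus at most $4H+4\sqrt{\lambda H/B}\le6(H+\lambda/B)$. This equals $6G_B(\mu(f),\lambda q)$, and we take the infimum over $\lambda$.
\end{proof}

\begin{proposition}\label{prop:dec}
For every model and all $N$, $m$ and $q$,
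\begin{equation}\label{eq:dec}
\E\big|\widehat A-P_N\|M-\E Y\|^2\big|+\E\big|\widehat D-P_N\|\Delta\|^2\big|
\le18R_B(f,q)+\frac VN+\tau_k\sqrt{\frac2N},
\end{equation}
and
\begin{equation}\label{eq:risk}
\E|\Sq-S|\le\frac9V\Big(\frac{\E\|Y-\E Y\|^4}{N}\Big)^{1/2}+\frac{36}V\,R_B(f,q).
\end{equation}
\end{proposition}

\begin{proof}
Expanding the squares gives
\begin{align*}
\widehat A-P_N\|M\|^2&=\Big(\Pi(\alpha)-\frac1n\sum_{j,l}\alpha_{j,l}\Big)-\|\overline M\|_k^2-\frac1n\sum_j\ps{M_{2j-1},M_{2j}}_{>k},\\
\widehat D-P_N\|\Delta\|^2&=\Pi(\beta)-\frac1n\sum_{j,l}\beta_{j,l}.
\end{align*}
Both $\alpha_{j,l}/2$ and $\beta_{j,l}$ are bounded by the average of the four copies of $\xi_l$ in group $j$. As $h(\cdot,s)$ is convex and nondecreasing, Lemma \ref{lem:sampling} applies to $\alpha/2$ and to $\beta$. This gives the term $18R_B(f,q)$. Next, $\E\|\overline M\|^2\le V/N$. Finally, the variables $\ps{M_{2j-1},M_{2j}}_{>k}$ are independent and centered, with variance at most $(\E\|M\|_{>k}^2)^2\le\tau_k^2$. This proves \eqref{eq:dec}.

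For \eqref{eq:risk}, we use the identity
\[
V(\Sq-S)=(1-\Sq)(\widehat A-A)-(1+\Sq)(\widehat D-D).
\]
It gives $V|\Sq-S|\le2|\widehat A-A|+2|\widehat D-D|$. The variances of $\|M\|^2$ and $\|\Delta\|^2$ are at most $\E\|Y\|^4$, and $\tau_k\le V\le(\E\|Y\|^4)^{1/2}$. We conclude from \eqref{eq:dec}, since $N\ge2$ and $2(2+2^{-1/2}+2^{1/2})\le9$.
\end{proof}

\subsection{Asymptotic properties}

\begin{proposition}[Asymptotic normality]\label{prop:an}
Let $f$ be a model with $\sigma^2(f)<\infty$. Let $m$ and $q$ depend on $N$ in such a way that $m\to\infty$ and $\sqrt NR_{Nm}(f,q)\to0$. Then
\begin{equation}\label{eq:clt}
\sqrt N\,(\Sq-S)=\sqrt N\,P_N\psi+o_\P(1)\ \law\ \mathcal N(0,\sigma^2(f)).
\end{equation}
\end{proposition}

\begin{proof}
Since $\tau_k\to0$, the right-hand side of \eqref{eq:dec} is $o(N^{-1/2})$. Hence $\widehat A+\widehat D\to V$ in probability, and
\[
(\widehat A+\widehat D)(\Sq-S)=(1-S)\widehat A-(1+S)\widehat D=V\,P_N\psi+o_\P(N^{-1/2}).
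\]
The result follows from the central limit theorem and Slutsky's lemma.
\end{proof}

\begin{rmk}[Confidence intervals]
If moreover $\E\|Y\|^4<\infty$, a consistent estimator of $\sigma^2(f)$ is
\[
(\widehat A+\widehat D)^{-2}\,P_N\Big[\big((1-\Sq)\|M-\overline M\|_k^2-(1+\Sq)\|\Delta\|_k^2\big)^2\Big],
\]
which needs no further query. Indeed,
\[
\big|\|M_i-\overline M\|_k^2-\|M_i\|^2\big|\le\|M_i\|_{>k}^2+2\|M_i\|\|\overline M\|+\|\overline M\|^2 .
\]
The empirical $L^2$ norm of the right-hand side tends to $0$ in probability, because $\E\|M\|_{>k}^4\to0$. The same holds for $\|\Delta_i\|^2_{>k}$, and $P_N\psi^2\to\sigma^2(f)$.
\end{rmk}

\section{The exact number of coefficients}\label{sec:clt}

\subsection{A necessary and sufficient condition}

Let $a=(a_l)$ and $b=(b_l)$ be positive sequences with $\sum a_l<\infty$ and $\sum b_l^2<\infty$. We denote by $\mathcal F(a,b)$ the set of models such that
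\[
\E\ps{Y-\E Y,\varphi_l}^2=O(a_l),\qquad \E\ps{Y-\E Y,\varphi_l}^4=O(b_l^2),\qquad \E\|Y\|^4<\infty .
\]
No decay is required of the coefficients of $\E Y$. Given a sequence $m=m(N)$, we say that \emph{a limit law is attainable} if there are $(N,m)$-procedures $T_N$ such that $\sqrt N(T_N-S^\bu(f))$ converges in law for every $f\in\mathcal F(a,b)$. The limit may be any probability on $\mathbb R$ and may depend on $f$. No uniformity in $f$ is required.

\begin{thm}\label{thm:clt}
\leavevmode
\begin{enumerate}
\item Assume that $m=m(N)\to\infty$. The following statements are equivalent.
\begin{enumerate}
\item $\displaystyle\rho_N:=\sum_{l\ge1}\min\Big(\sqrt N\,a_l,\ \frac{b_l}{\sqrt m}\Big)\longrightarrow0$.
\item With $q_l$ proportional to $\min(a_l,b_l/\sqrt{Nm})$, every $f\in\mathcal F(a,b)$ satisfies
\[
\sqrt N\,\big(\Sq-S^\bu(f)\big)\ \law\ \mathcal N(0,\sigma^2(f)).
\]
\item A limit law is attainable.
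\end{enumerate}
\item Assume that $m\ge1$ is constant. The following statements are equivalent.
\begin{enumerate}
\item $\sum_lb_l<\infty$.
\item With $q_l$ proportional to $b_l$, the sequence $\sqrt N(\Sq-S^\bu(f))$ has a centered Gaussian limit for every $f\in\mathcal F(a,b)$.
\item A limit law is attainable.
\end{enumerate}
\end{enumerate}
\end{thm}

The converse parts rest on the next lemma. A minimax bound would not be enough here, since we need a single model, independent of $N$, on which a given sequence of procedures fails.

\begin{lem}\label{lem:nolimit}
Suppose that there is $c_0>0$ such that, for every $d$,
\[
\limsup_{N\to\infty}\ \sum_{l>d}\min\Big(\sqrt N\,a_l,\ \frac{b_l}{\sqrt{m(N)}}\Big)>c_0 .
\]
Then, for any sequence $T_N$ of $(N,m(N))$-procedures, there is a centered model $f\in\mathcal F(a,b)$ for which $\sqrt N(T_N-S^\bu(f))$ does not converge in law.
\end{lem}

\begin{proof}
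$\bullet$ \textbf{Step 1: a random model.} By induction, we choose $N_1<N_2<\cdots$ and disjoint finite sets of indices $I_1,I_2,\ldots$ such that, with $B_j=N_jm(N_j)$,
\[
\sqrt{N_j}\sum_{l\in I_j}\min\big(a_l,\ b_l/\sqrt{B_j}\big)\ge c_0 .
\]
Let $(\eta_j)$ be a sequence in $\{1,1/4,1/9,\ldots\}$ that takes each of these values infinitely often. Put
\[
\gamma_j=\frac{\eta_j}{2B_j},\qquad w_l=\min(a_l,b_l\sqrt{\gamma_j})\quad(l\in I_j),\qquad W_j=\sum_{l\in I_j}w_l .
\]
Then $V:=\sum_jW_j$ is positive and finite, and
\begin{equation}\label{eq:shift}
\sqrt{N_j}\,W_j/V\ge c\sqrt{\eta_j},\qquad\text{where } c=c_0/(\sqrt2\,V).
\end{equation}
For sequences $\omega=(\omega_j)$ in $\{0,1\}$ and $U=(U_l)$ in $[0,1)$, define
\[
y_l(x)=\sqrt{w_l/\gamma_j}\ \one\{(t_l(x)+U_l)\bmod1<\gamma_j\}\ \epsilon_{\omega_j}(x)\qquad(l\in I_j),
\]
and $y_l=0$ outside $\bigcup_jI_j$. Let $f(x)=\sum_ly_l(x)\varphi_l$ if $\sum_ly_l(x)^2<\infty$, and $f(x)=0$ otherwise. The exceptional set is negligible for the law of $X$, and it does not change if finitely many $y_l$ are modified.

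For each $(\omega,U)$, this model is centered and its $\xi_l$ are independent. For $l\in I_j$, we have $\E\xi_l=w_l\le a_l$ and $\E\xi_l^2=w_l^2/\gamma_j\le b_l^2$. Hence $\E\|Y\|^4\le V^2+\sum_lb_l^2$ and $f\in\mathcal F(a,b)$. Since $\E(y_l(X)|X_\bu)=\omega_jy_l(X)$ for $l\in I_j$,
\[
S^\bu(f)=\frac1V\sum_j\omega_jW_j .
\]
We now take all the $\omega_j$ and $U_l$ independent and uniform. Let $Z_j=\sqrt{N_j}(T_{N_j}-S^\bu(f))$. For $e\in\{0,1\}$, let $Z_j^e$ be the same variable with $\omega_j$ replaced by $e$, all other randomness being unchanged.

\medskip
$\bullet$ \textbf{Step 2: a coupling.} Run $T_{N_j}$ on the model obtained by setting $y_l=0$ for all $l\in I_j$. Its queries are then independent of $(U_l)_{l\in I_j}$. So each query $(x,l)$ has probability at most $\gamma_j$ of satisfying both $l\in I_j$ and $(t_l(x)+U_l)\bmod1<\gamma_j$. With probability at least $1-2B_j\gamma_j=1-\eta_j$, no query does. On this event, by induction on the queries, the procedure receives exactly the same answers from the two models with $\omega_j=0$ and $\omega_j=1$. It returns the same value, so that $Z_j^0-Z_j^1=\sqrt{N_j}W_j/V$. By \eqref{eq:shift}, for all real $z$,
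\begin{equation}\label{eq:coupling}
\P(Z_j^0\le z+c\sqrt{\eta_j})\le\P(Z_j^1\le z)+\eta_j .
\end{equation}

$\bullet$ \textbf{Step 3: a common limit.} Suppose that convergence in law holds for every $(\omega,U)$. Then $\chi_j(v)=\E(\exp(\mathrm ivZ_j)\,|\,\omega,U)$ converges to a characteristic function $\chi(v)$, which depends measurably on $(\omega,U)$. The characteristic functions of $Z_j^1$ and $Z_j^0$ are
\[
\E\chi_j(v)\pm\E\big((2\omega_j-1)\chi_j(v)\big).
\]
By dominated convergence, $\E|\chi_j(v)-\chi(v)|\to0$. The variables $2\omega_j-1$ are orthonormal, so Bessel's inequality gives $\E((2\omega_j-1)\chi(v))\to0$. Both characteristic functions therefore tend to $\E\chi(v)$, which is continuous in $v$. By L\'evy's theorem, $Z_j^0$ and $Z_j^1$ converge in law to the same probability. Let $F$ be its distribution function.

\medskip
$\bullet$ \textbf{Step 4: contradiction.} Fix an integer $i\ge1$, and pass to the limit in \eqref{eq:coupling} along the $j$ such that $\eta_j=i^{-2}$. We obtain $F(z+c/i)\le F(z)+i^{-2}$ outside a countable set of $z$, and then for all $z$ by right continuity. Iterating this inequality gives $F(z+1)-F(z)\le\lceil i/c\rceil\,i^{-2}$. Letting $i\to\infty$ shows that $F$ is constant, which is impossible.
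\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
In both parts, (b) trivially implies (c).

1. Assume (a), and let $f\in\mathcal F(a,b)$. Choose $C$ such that $\E\xi_l\le Ca_l$ and $\E\xi_l^2\le C^2b_l^2$ for all $l$. Let $w_l=\min(a_l,b_l/\sqrt B)$ and $s_l=CBw_l$, so that $s$ is proportional to $q$. By \eqref{eq:h},
\[
\E h(\xi_l,s_l)\le C\min\Big(a_l,\ \frac{b_l^2}{4Bw_l}\Big)\le Cw_l .
\]
Hence $\sqrt NR_B(f,q)\le2C\sqrt N\sum_lw_l=2C\rho_N$, and (b) follows from Proposition \ref{prop:an}.

Suppose now that (a) fails. For fixed $d$, the sum of the first $d$ terms of $\rho_N$ tends to $0$, because $m\to\infty$. So Lemma \ref{lem:nolimit} applies with any positive $c_0<\limsup\rho_N$, and (c) fails.

2. Assume (a). Then $\sum_l\E\xi_l^2/q_l<\infty$ for every $f\in\mathcal F(a,b)$. The vector $(\widehat A+\|\overline M\|_k^2,\widehat D)$ is the mean of $n$ i.i.d.\ vectors, one for each group, whose law does not depend on $N$. Their expectation is $(A,D)$, since all the $q_l$ are positive. They are square integrable, since $\E\alpha_{j,l}^2\le4\E\xi_l^2$ and $\E\beta_{j,l}^2\le\E\xi_l^2$. As $\|\overline M\|_k^2=O_\P(1/N)$, the central limit theorem and the Delta method give (b).

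If (a) fails, the sum in Lemma \ref{lem:nolimit} tends to $m^{-1/2}\sum_{l>d}b_l=\infty$ by monotone convergence. Hence (c) fails.
\end{proof}

\begin{rmk}[The fourth moment]
If $\sum b_l<\infty$, the condition $\E\|Y\|^4<\infty$ follows from the other two by Minkowski's inequality. If $\sum b_l=\infty$ and this condition is removed from the definition of $\mathcal F(a,b)$, then no limit law is attainable, whatever $m(N)$. To see this, repeat the proof of Lemma \ref{lem:nolimit} with $B_j$ replaced by $N_j$, and with one common pair $(t_l,U_l)$ for all $l\in I_j$. The sets $I_j$ exist because $\sum b_l=\infty$. The bounds on $\E\xi_l$ and $\E\xi_l^2$ are unchanged, and the union bound in Step 2 is taken over the at most $2N_j$ inputs. Thus the failure in Example \ref{ex:counter} cannot be avoided on the whole class by changing the estimator.
\end{rmk}

\subsection{Comparison with the truncated estimator}

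We now take $a_l=l^{-1-\delta}$ and $b_l=l^{-\delta'/2}$. Then $\mathcal F(a,b)$ contains every model with $\E\|Y\|^4<\infty$ that satisfies the moment conditions in \eqref{eq:old}. The models of Lemma \ref{lem:nolimit} are centered, so they satisfy these conditions too.

\begin{cor}\label{cor:power}
Let $\delta>0$, $\delta'>1$ and $m\to\infty$. The statements of part 1 of Theorem \ref{thm:clt} hold if and only if \eqref{eq:new} holds. Those of part 2, which include the case $m=1$, hold if and only if $\delta'>2$.
\end{cor}

\begin{proof}
The series $\sum b_l$ converges exactly when $\delta'>2$, and in that case $\rho_N=O(m^{-1/2})$. Let $\delta'\le2$. Then $a_l\le b_l/\sqrt B$ if and only if $l\ge B^{1/(2+2\delta-\delta')}$. Splitting the sum at this point, we get
\begin{equation}\label{eq:rates}
\sum_l\min\big(a_l,b_l/\sqrt B\big)\asymp
\begin{cases}
B^{-1/2}\log B&\text{if }\delta'=2,\\
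B^{-\delta/(2+2\delta-\delta')}&\text{if }\delta'<2.
\end{cases}
\end{equation}
It remains to put $B=Nm$ and multiply by $\sqrt N$.
\end{proof}

The probability $q$ in Theorem \ref{thm:clt} depends on $\delta$ and $\delta'$. For the usual choices of $m$, one does not need to know these parameters.

\begin{cor}
Let $q_l$ be proportional to $1/(l\log^2(l+1))$. If $\delta'>2$ and $m\to\infty$, then \eqref{eq:clt} holds on $\mathcal F(a,b)$. If $m=\lceil N^\gamma\rceil$ with $\gamma>0$, then \eqref{eq:clt} holds on $\mathcal F(a,b)$ for every pair $(\delta,\delta')$ for which a limit law is attainable.
\end{cor}

\begin{proof}
Use $h(x,s)\le x^2/(4s)$ for $l\le d$ and $h(x,s)\le x$ for $l>d$. Optimizing over $\lambda$ gives
\[
\sqrt NR_{Nm}(f,q)\le\Big(\frac1m\sum_{l\le d}\frac{\E\xi_l^2}{q_l}\Big)^{1/2}+\sqrt N\,\tau_d .
\]
If $\delta'>2$, we let $d\to\infty$, and the bound is $O(m^{-1/2})$. If $\delta'\le2$, we take $d=\lceil N^{1/(2\delta)}\log N\rceil$. Then $\sqrt N\tau_d\to0$, and the sum is $O(N^{(2-\delta')/(2\delta)}\log^4N)$. The bound tends to $0$ when $\gamma>(2-\delta')/(2\delta)$, which is condition \eqref{eq:new}. We conclude by Proposition \ref{prop:an} and Corollary \ref{cor:power}.
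\end{proof}

\begin{rmk}
Our lower bounds concern coefficients in a given basis, as in \cite{gjkl}. They do not cover settings in which a linear combination of many coefficients counts as one measurement, as in Hutchinson's trace estimator \cite{hutch}.
\end{rmk}

\section{Case of convex classes}\label{sec:convex}

\subsection{A lower bound for each profile}

The modulus bounds the risk from below even when the profile is known.

\begin{proposition}\label{prop:lower}
Let $\mu$ be a profile, and let $\mathcal I(\mu)$ be the set of centered models with profile $\mu$ whose $\xi_l$ are independent. Every $(N,m)$-procedure $T$ satisfies
\[
\sup_{f\in\mathcal I(\mu)}\E|T-S^\bu(f)|\ge\frac1{16}\max\Big(\frac1{\sqrt N},\ \frac{\Lambda_{Nm}(\mu)}{V(\mu)}\Big).
\]
\end{proposition}

\begin{proof}
$\bullet$ \textbf{Step 1: two priors.} Write $V=V(\mu)$. Let $Q_l:[0,1)\to[0,\infty)$ be the quantile function of $\mu_l$, and let $\theta_l$ attain $K_B(\mu_l)$. Fix integers $d\ge1$ and $J\ge6B$. Cut $[0,1)$ into $J$ equal intervals $C_1,\ldots,C_J$, and set
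\[
w_{l,i}=\int_{C_i}Q_l,\qquad \theta_{l,i}=J\int_{C_i}\theta_l\circ Q_l .
\]
By Jensen's inequality, $J^{-1}\sum_i\theta_{l,i}^2\le1/B$. As $J\to\infty$, the step function formed by the averages of $Q_l$ on the $C_i$ tends to $Q_l$ in $L^1$. Hence $\sum_iw_{l,i}\theta_{l,i}\to K_B(\mu_l)$. Also $\max_iw_{l,i}\to0$.

For $l\le d$, let $\pi_l$ be a uniform random permutation of the intervals, acting on each of them by translation. Let $e_{l,i}\in\{0,1\}$ be random labels with
\[
\P_\pm(e_{l,i}=1)=\frac12\pm\frac{\theta_{l,i}}8 .
\]
Under each prior $\P_\pm$, all these objects are independent. For $l>d$, let $\pi_l$ be the identity and $e_{l,i}=0$. Define
\[
y_l(x)=Q_l\big(\pi_l(t_l(x))\big)^{1/2}\,\epsilon_{e_{l,i}}(x)\qquad\text{when }\pi_l(t_l(x))\in C_i .
\]
We put $f=\sum_ly_l\varphi_l$, with $f=0$ on the negligible set where $\sum_ly_l^2=\infty$. This set does not depend on the permutations or on the labels. Every realization of $f$ belongs to $\mathcal I(\mu)$, and
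\[
S^\bu(f)=\frac1V\sum_{l\le d}\sum_iw_{l,i}e_{l,i}.
\]
Let $z_\pm=\E_\pm S^\bu(f)$. As $J\to\infty$, the variance of $S^\bu(f)$ tends to $0$ under both priors, and
\begin{equation}\label{eq:sep}
z_+-z_-\longrightarrow\frac1{4V}\sum_{l\le d}K_B(\mu_l).
\end{equation}

$\bullet$ \textbf{Step 2: the information in a query.} We answer a query $(x,l)$ with $l\le d$ by giving the index $i$ such that $\pi_l(t_l(x))\in C_i$, together with $e_{l,i}$. This determines the true answer. A query brings no new information if $l>d$, or if the interval containing $t_l(x)$ has already been used with the same $l$. Otherwise, given the past and under both priors, $i$ is uniform among the indices not yet revealed for this $l$, and $e_{l,i}$ has its prior law. There are at least $J-2B\ge2J/3$ such indices, so the conditional mean of $\theta_{l,i}^2$ is at most $3/(2B)$.

For $0\le\theta\le1$, the Kullback--Leibler divergence between the Bernoulli laws with parameters $1/2\pm\theta/8$ is
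\begin{equation}\label{eq:kl}
\frac\theta4\log\frac{1+\theta/4}{1-\theta/4}\le\frac{\theta^2}6 .
\end{equation}
By the chain rule, the divergence between the two laws of the auxiliary variable and the answers is at most $2B\cdot\frac16\cdot\frac3{2B}=\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$. It follows that
\[
\E_+|T-z_+|+\E_-|T-z_-|\ge\frac{z_+-z_-}2 .
\]
The supremum in the statement is therefore at least
\[
\frac{z_+-z_-}4-\max_\pm\E_\pm|S^\bu(f)-z_\pm| .
\]
We let $J\to\infty$, use \eqref{eq:sep}, and let $d\to\infty$. This gives the bound $\Lambda_B(\mu)/(16V)$.

\medskip
$\bullet$ \textbf{Step 3: the number of runs.} Now take $y_l(x)=Q_l(t_l(x))^{1/2}\epsilon_{e_i}(x)$ for all $l$ when $t_0(x)\in C_i$. The labels $e_1,\ldots,e_J$ are independent, with $\P_\pm(e_i=1)=1/2\pm1/(8\sqrt N)$. The model is again in $\mathcal I(\mu)$, and $S^\bu(f)=J^{-1}\sum_ie_i$. So $z_+-z_-=1/(4\sqrt N)$, and the variance of $S^\bu(f)$ tends to $0$ as $J\to\infty$. All answers at a given input are determined by one label, so at most $2N$ labels are revealed. By \eqref{eq:kl}, the divergence is at most $1/3$. The end of Step 2 then gives the bound $1/(16\sqrt N)$.
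\end{proof}

\subsection{The minimax risk}

A set of profiles is \emph{convex} if it contains $(t\mu_l+(1-t)\mu_l')_l$ whenever it contains $\mu$ and $\mu'$ and $0\le t\le1$. Any family of bounds on moments or tail probabilities of the $\xi_l$, or on weighted sums of them, defines a convex set.

\begin{thm}\label{thm:minimax}
Let $\mathcal M$ be a nonempty convex set of profiles, and let $\kappa<\infty$ be such that
\[
V(\mu)\ge1\quad\text{and}\quad V(\mu)^2+\sum_l\int x^2d\mu_l\le\kappa\qquad\text{for all }\mu\in\mathcal M .
\]
Let $\mathcal F$ be the set of models with $\mu(f)\in\mathcal M$ and $\E\|Y-\E Y\|^4\le\kappa$. Put $\Lambda^*_B=\sup_{\mu\in\mathcal M}\Lambda_B(\mu)$. For every even $N\ge2$ and every $m\ge1$, there is a probability $q$, depending only on $\mathcal M$ and $Nm$, such that
\begin{align*}
\frac1{16}\max\Big(\frac1{\sqrt N},\frac{\Lambda^*_{Nm}}{\sqrt\kappa}\Big)
&\le\inf_T\sup_{f\in\mathcal F}\E|T-S^\bu(f)|\\
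&\le\sup_{f\in\mathcal F}\E|\Sq-S^\bu(f)|\le9\sqrt{\frac\kappa N}+36\Lambda^*_{Nm},
\end{align*}
where the infimum is over all $(N,m)$-procedures.
\end{thm}

\begin{proof}
If $\mu\in\mathcal M$ and $f\in\mathcal I(\mu)$, then $\E\|Y\|^4\le V(\mu)^2+\sum_l\E\xi_l^2\le\kappa$. So $\mathcal I(\mu)\subset\mathcal F$. As $V(\mu)\le\sqrt\kappa$, the first inequality follows from Proposition \ref{prop:lower}. The second is trivial.

For the last one we use Fan's minimax theorem \cite[Theorem 2]{fan}, in the following form. Let $\mathcal S$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal M$ be a convex set. If a real function $G(\mu,s)$ is concave in $\mu$, and convex and lower semicontinuous in $s$, then $\min_s\sup_\mu G=\sup_\mu\min_sG$.

Take $\mathcal S=\{s\ge0:\sum_ls_l\le B\Lambda_B^*\}$. Since $\Lambda_B^*\le\sqrt\kappa$, this convex set is compact in the product topology. On $\mathcal M\times\mathcal S$, the function $G_B$ is finite, affine in $\mu$ and convex in $s$. It is lower semicontinuous in $s$, being a sum of nonnegative continuous functions. For $\mu\in\mathcal M$, the minimizer in Lemma \ref{lem:dual} satisfies $\sum_ls_l/B\le\Lambda_B(\mu)$, so it lies in $\mathcal S$. Hence there is $s^*\in\mathcal S$ such that
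\[
\sup_{\mu\in\mathcal M}G_B(\mu,s^*)=\sup_{\mu\in\mathcal M}\min_{s\in\mathcal S}G_B(\mu,s)=\Lambda_B^* .
\]
Write $s^*=\lambda q$, with $\lambda\ge0$ and $q$ a probability. Then $R_B(f,q)\le\Lambda_B^*$ for all $f\in\mathcal F$, and \eqref{eq:risk} completes the proof.
\end{proof}

The minimax risk is thus of order $N^{-1/2}+\Lambda^*_{Nm}$, with constants that depend only on $\kappa$. On such classes, choosing the inputs or the coefficients adaptively gains at most a constant factor over \eqref{eq:est}. We end with two computations of $\Lambda_B^*$.

\begin{ex}
Let $a_l=l^{-1-\delta}$ and $b_l=l^{-\delta'/2}$, with $\delta>0$ and $\delta'>1$. Define $\mathcal M$ by $V(\mu)\ge1$, $\int x\,d\mu_l\le a_l$ and $\int x^2d\mu_l\le b_l^2$, and take $\kappa=(\sum a_l)^2+\sum b_l^2$. With $w_l=\min(a_l,b_l/\sqrt B)$, we have $\Lambda_B^*=\sum_lw_l$. The upper bound is \eqref{eq:K}. Equality holds when $\xi_1=1$ and, for $l\ge2$, $\xi_l$ equals $Bw_l$ with probability $1/B$ and $0$ otherwise. By \eqref{eq:rates}, the minimax risk is of order
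\[
\frac1{\sqrt N},\qquad \frac1{\sqrt N}+\frac{\log(Nm)}{\sqrt{Nm}},\qquad \frac1{\sqrt N}+(Nm)^{-\delta/(2+2\delta-\delta')}
\]
for $\delta'>2$, $\delta'=2$ and $\delta'<2$ respectively.
\end{ex}

\begin{ex}
Here no rate of decay is imposed on the fourth moments. Let $\delta>0$ and $\nu\ge2$, and define $\mathcal M$ by
\[
V(\mu)\ge1,\qquad\sum_{l\ge d}\int x\,d\mu_l\le2d^{-\delta}\quad(d\ge1),\qquad\sum_l\int x^\nu d\mu_l\le2 .
\]
By H\"older's inequality we may take $\kappa=6$. Put $\zeta=1-\delta(\nu-2)/(\nu-1)$. The same inequality gives $\sum_{d\le l<2d}\int x^2d\mu_l\le2d^{\zeta-1}$. By \eqref{eq:K} and the Cauchy--Schwarz inequality,
\[
\sum_{d\le l<2d}K_B(\mu_l)\le\min\Big(2d^{-\delta},\ \sqrt{2d^\zeta/B}\Big).
\]
We sum over $d=1,2,4,\ldots$ and obtain $\Lambda_B^*=O(B^{-1/2})$ if $\zeta<0$, and $\Lambda_B^*=O(B^{-\delta/(2\delta+\zeta)})$ if $\zeta>0$.

The second bound is sharp. Let $d=\lceil B^{1/(2\delta+\zeta)}\rceil$ and $\xi_1=1$. For $d<l\le2d$, let $\xi_l$ equal $B(2d)^{-1-\delta}$ with probability $1/B$ and $0$ otherwise. Let all the other $\xi_l$ vanish. This profile is in $\mathcal M$, because $(2\delta+\zeta)(\nu-1)=\nu(1+\delta)-1$, and its modulus is at least $(2d)^{-\delta}/2$.

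So one coefficient per run gives the rate $N^{-1/2}$ when $\zeta<0$. When $\zeta>0$, this rate is reached if and only if $m$ is at least of order $N^{\zeta/(2\delta)}$. For $\nu=2$ we have $\zeta=1$: the level $N^{1/(2\delta)}$ of \cite{gjkl} is the minimax threshold when the fourth moments of the coefficients are only known to have a bounded sum.
\end{ex}

\end{document}
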